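\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}

\title{Deterministic Linear-Sized Sparsification of PSD Sums\\ in $\wt O(\nnz+\epsilon^{-2}d^{\omega})$ Arithmetic Operations}
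\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_1,\ldots,M_m$ be $d\times d$ positive semidefinite matrices of arbitrary rank, with $\nnz$ nonzero entries in total, and let $\omega$ be the matrix multiplication exponent. We give \emph{deterministic} algorithms that solve each of the following problems in $\wt O(\nnz+\epsilon^{-2}d^\omega)$ exact real arithmetic operations.
\begin{itemize}
\item Find a $(1\pm\epsilon)$ spectral sparsifier of $\sum_iM_i$ with $O(d/\epsilon^2)$ terms. Up to logarithmic factors, this attains the running time of the randomized algorithm of Lee and Sun. It removes a factor $d$ from the second term of the deterministic bound $\wt O(\nnz+\epsilon^{-2}d^{\omega+1})$ of Song, Xu and Zhang.
\item Round a fractional experimental design with budget $n\ge Cd/\epsilon^2$, losing a factor $1-\epsilon$.
\item For the one-sided Kadison--Singer problem, where $\sum_iM_i=I$ and $m\ge Cd/\epsilon^2$, select $n$ terms whose sum has norm at most $n/m+\epsilon$.
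\end{itemize}
Here $C$ is an absolute constant. For $M_i=v_iv_i^\top$ we have $\nnz=\sum_i\nnz(v_i)^2$, and this term can be replaced by $md^{\omega-1}$.

The main tool is a list of polylogarithmically many sign vectors that matches the matrix variance of independent signs up to an inverse polylogarithmic error in operator norm. We build it from polylogarithmically many signed sums of the input.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sum of positive semidefinite (PSD) $d\times d$ matrices can be approximated within a factor $1\pm\epsilon$ by reweighting $O(d/\epsilon^2)$ of its terms~\cite{bss12,shs16}. The original constructions are deterministic, while the fastest ones are randomized. Lee and Sun~\cite{ls17} find such a sparsifier in time $\wt O(\epsilon^{-O(1)}(\nnz+d^\omega))$. For constant $\epsilon$, this is about the cost of adding up the input and inverting the result.

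Song, Xu and Zhang~\cite{sxz22} studied how close a deterministic algorithm can come. They view one iteration of~\cite{bss12} as an inner product search, and answer it with a tree of partial sums. The input is then read only once, and the total time is $\wt O(\nnz+\epsilon^{-2}d^{\omega+1})$. They also use search structures, now randomized, for the one-sided Kadison--Singer problem~\cite{w13} and for rounding experimental designs~\cite{azlsw21}. In all three algorithms a query returns one index, and a $d\times d$ matrix is inverted between consecutive queries. Faster search alone therefore cannot remove the extra factor $d$.

We close the gap by changing what a query returns. Our basic query returns a short list of \emph{sign vectors}, and one of them is used to move many weights at once. A new kind of tree splits the input into at most $\wt O(\epsilon^{-2})$ spectrally balanced groups, and each group is queried only polylogarithmically often. As a result, all three problems of~\cite{sxz22} are solved deterministically in time $\wt O(\nnz+\epsilon^{-2}d^\omega)$, for summands of any rank. Throughout, time means the number of exact real arithmetic operations.

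\subsection{Related Work}

\paragraph{Randomized Sparsification.}
Leverage score sampling keeps $O(\epsilon^{-2}d\log d)$ terms~\cite{ss11}. Fast algorithms for the linear size were developed in~\cite{azlo15,ls15,ls17}. Reis and Rothvoss~\cite{rr20} obtained linear-sized sparsifiers by repeated partial coloring. For graphs with $m$ edges, their approach was accelerated to $\wt O(\epsilon^{-3.5}m)$ by Jambulapati, Reis and Tian~\cite{jrt24}, and to $\wt O(\epsilon^{-3}m)$ by Vaughn~\cite{v26b}.

\paragraph{Deterministic Sparsification.}
For general vectors, the running time of~\cite{bss12} was improved by Zouzias~\cite{z12} and then by~\cite{sxz22}. The latter is the best published bound that we know. Its graph case, $O(m+\epsilon^{-2}d^{\omega+1})$ for $d$ vertices, also appears in~\cite{v26a}. Lau, Wang and Zhou~\cite{lwz25} gave a deterministic polynomial time walk for the partial coloring of~\cite{rr20}. For graphs with polynomially bounded weights, Li and Vaughn~\cite{lv26} recently obtained $\epsilon^{-2}d\log^{O(1)}d$ edges in time $m^{1+o(1)}+\wt O(\epsilon^{-9/2}d^2)$. They use expander decompositions, which are specific to graphs.

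\paragraph{Spectral Rounding.}
The guarantees in our other two applications are known to be achievable in polynomial time, with better constants~\cite{w13,azlsw21,lz20}. The two-sided Kadison--Singer problem now has deterministic polynomial time algorithms as well~\cite{ej26,jss26}. Our contribution to these applications is the running time.

\section{Data Structures for Sign Queries}\label{sec:ds_overview}

For a vector $x$ we write $M(x)=\sum_ix_iM_i$, and for a set $G$ we write $M(G)=\sum_{i\in G}M_i$. Our algorithms rest on two tasks.

\begin{task}[Sign List]\label{task:sign}
Given a nonempty $J\subseteq[m]$, a matrix $H\succeq0$ and $\gamma\in(0,1)$, let $A=M(J)$. Find $\sigma^1,\ldots,\sigma^T\in\{\pm1\}^J$ such that
\begin{align*}
\frac1T\sum_{t=1}^TM(\sigma^t)\,H\,M(\sigma^t)\preceq\sum_{i\in J}M_iHM_i+\gamma\|H\|\|A\|\cdot A.
\end{align*}
\end{task}

\begin{task}[Balanced Partition]\label{task:partition}
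Given $K$, find disjoint sets $G_1,\ldots,G_K\subseteq[m]$ that omit few indices and satisfy $M(G_g)\preceq\min\{1,3/K\}\cdot M([m])$ for every $g$. We call disjoint sets with this inequality \emph{balanced}.
\end{task}

\subsection{Sign List}

The term $\sum_iM_iHM_i$ in Task~\ref{task:sign} is the expectation of $M(\sigma)HM(\sigma)$ under independent signs. One might try to imitate it with a fixed list, such as a small-bias space~\cite{nn93}. The following example shows why this fails. Suppose that $\mathbf 1,\sigma^1,\ldots,\sigma^T\in\{\pm1\}^m$ are orthogonal. Let $v_i=m^{-1/2}(1,\sigma^1_i,\ldots,\sigma^T_i)^\top$, $M_i=v_iv_i^\top$ and $H=I$. Then $A=I$ and $\sum_iM_i^2=\frac{T+1}{m}I$, but the top left entry of every $M(\sigma^t)^2$ is $1$.

We therefore adapt the list to the input. Label the indices by strings of about $\log m$ bits. For one bit at a time, we double the list so that indices differing in that bit become uncorrelated. We then discard half of the list by a greedy matrix balancing step. Doubling acts as a contraction in operator norm, so the errors of the halving steps only add up. The matrices being balanced are very large, but they have low rank, and their spectra are determined by a few signed sums of the input.

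\begin{theorem}[Informal version of Theorem~\ref{thm:sign}]\label{thm:sign_informal}
Task~\ref{task:sign} can be solved deterministically with $T=\wt O(\gamma^{-2})$ in time $\wt O(\gamma^{-O(1)}(\sum_{i\in J}\nnz(M_i)+d^\omega))$.
\end{theorem}

\subsection{Balanced Partition Tree}

On the whole input, a sparsifier of accuracy $\epsilon$ calls for $\gamma\approx\epsilon^2$, which is expensive. However, the error in Task~\ref{task:sign} is quadratic in $A$. On a group that carries about an $\epsilon^2$ share of every direction, an inverse polylogarithmic $\gamma$ is enough. We obtain such groups as the leaves of a binary tree, in which the sum at each node is at most about half the sum at its parent.

\begin{theorem}[Informal version of Theorem~\ref{thm:tree}]\label{thm:tree_informal}
Let $K\le m$ be a power of two. Task~\ref{task:partition} can be solved deterministically in time $\wt O(\sum_i\nnz(M_i)+Kd^\omega)$, omitting $\wt O(Kd)$ indices.
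\end{theorem}

\section{Speeding Up Iterations via Sign Queries}\label{sec:results}

\subsection{Linear-Sized Spectral Sparsifier}

\subsubsection{Our Result}

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{thm:main_informal}
Let $M_1,\ldots,M_m\in\R^{d\times d}$ be PSD and let $\epsilon\in(0,1)$. A deterministic algorithm finds $w\in\R^m_{\ge0}$ with $O(d/\epsilon^2)$ nonzero entries such that
\begin{align*}
(1-\epsilon)\sum_{i=1}^mM_i\preceq\sum_{i=1}^mw_iM_i\preceq(1+\epsilon)\sum_{i=1}^mM_i,
\end{align*}
in time $\wt O(\sum_i\nnz(M_i)+\epsilon^{-2}d^\omega)$. If $M_i=v_iv_i^\top$ for given vectors $v_i$, the first term can be replaced by $md^{\omega-1}$.
\end{theorem}

\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Reference}&{\bf Sparse vectors}&{\bf Dense vectors}&{\bf D./R.}\\\hline\hline
\cite{bss12}&$\epsilon^{-2}md^3$&$\epsilon^{-2}md^3$&{\bf D.}\\\hline
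\cite{z12}&$\epsilon^{-2}md^2+\epsilon^{-4}d^4$&$\epsilon^{-2}md^2+\epsilon^{-4}d^4$&{\bf D.}\\\hline
\cite{ls17}&$\epsilon^{-O(1)}(\nnz(V^2)+d^\omega)$&$\epsilon^{-O(1)}(md^2+d^\omega)$&{\bf R.}\\\hline
\cite{sxz22}&$\nnz(V^2)+\epsilon^{-2}d^{\omega+1}$&$md^{\omega-1}+\epsilon^{-2}d^{\omega+1}$&{\bf D.}\\\hline
Theorem~\ref{thm:main_informal}&$\nnz(V^2)+\epsilon^{-2}d^{\omega}$&$md^{\omega-1}+\epsilon^{-2}d^{\omega}$&{\bf D.}\\\hline
\end{tabular}
\caption{Running times for $M_i=v_iv_i^\top$, without logarithmic factors. Here $\nnz(V^2)=\sum_i\nnz(v_i)^2$, and {\bf D.} and {\bf R.} mark deterministic and randomized algorithms. Randomized algorithms can be accelerated further by sketching first.}
\end{table}

The algorithm touches its input only through weighted sums $\sum_iw_iM_i$ and batches of inner products $\langle Q,M_i\rangle$. For constant $\epsilon$ it makes polylogarithmically many such queries, so it benefits from any fast way of forming weighted Gram matrices. In that regime, a dense matrix $V\in\R^{m\times d}$ is sparsified in the time of one $d\times m$ by $m\times d$ product, up to logarithmic factors. Any $d$ columns of the $m\times m$ Fourier matrix are sparsified in time $\wt O(m+d^\omega)$, which can be far less than their $md$ entries (Corollary~\ref{cor:fourier}).

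\subsubsection{Previous Techniques}

\paragraph{\cite{bss12,z12,sxz22}.} These algorithms add one term per iteration, so they need $\Omega(d/\epsilon^2)$ iterations. Even after the search is made cheap, each iteration spends $d^\omega$ time on the barrier matrices.

\paragraph{\cite{ls17}.} Lee and Sun use the potential $\tr\exp(Y^{-1})$ of a slack matrix $Y$. It keeps the spectrum at distance $\Omega(1/\log d)$ from the barrier, which permits large steps. The terms in each step are found with the help of random sampling and a semidefinite program.

\paragraph{\cite{rr20,jrt24,v26b,lwz25}.} Partial coloring deletes a constant fraction of the terms in each phase. The fast versions follow a random target vector. The deterministic version chooses its directions in subspaces of $\R^m$ and takes polynomially many small steps.

\subsubsection{Our Techniques}

\paragraph{A Walk That Needs Only Second Moments.}
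We find a partial coloring by a walk in $[-1,1]^m$, in the tradition of~\cite{b10,lwz25}. Our potential is a truncation of the Lee--Sun potential. A step adds $\pm\eta\sigma$ to the current point, for a sign vector $\sigma$. Averaging over the overall sign cancels all odd order terms. We bound the second order term by a positive linear functional of $M(\sigma)HM(\sigma)$, where $H$ has trace $O(d)$ and polylogarithmic norm. A sign list therefore serves as well as independent signs, and we can afford to try all its members.

\paragraph{One Group at a Time.}
Each step stays inside one balanced group $G$, and pays for its second order term by moving the barriers by a multiple of $M(G)$. Moving barriers by the matrices just inspected is an idea of Cohen, Musco and Pachocki~\cite{cmp16}, which is also used in~\cite{v26b}. We select the group with the search tree of~\cite{sxz22}. Progress is measured by the two barriers minus $\|x\|_2^2$, suitably scaled; an objective of this shape also appears in~\cite{f26}.

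\paragraph{Bootstrapping.}
With a single group, the walk already gives a rounding algorithm whose cost has a large power of $1/\epsilon$. We run that algorithm at accuracy about $1/\log m$ to build the partition tree. We then run the walk again, on the leaves, at the desired accuracy.

\paragraph{Discussions.}
The operation counts do not depend on the conditioning of the input. We do not analyze bit complexity, and the constants and powers of logarithms are large. For vectors, the first term is $\nnz(V^2)$ and not $\nnz(V)$. Because of the term $d^\omega$, the algorithm is not nearly linear on sparse graphs.

\subsection{One-Sided Kadison--Singer Problem}

Weaver~\cite{w13} considers vectors of norm $1/\sqrt N$ with $\sum_iv_iv_i^\top=I$, so that $m=Nd$. His greedy process selects $n$ of them with $\|\sum_{i\in S}v_iv_i^\top\|\le n/m+O(1/\sqrt N)$, and a direct implementation takes time $O(n(md^2+d^\omega))$. The randomized algorithms of~\cite{sxz22} have time bounds of at least $md^2+nd^\omega$, and they lose a constant factor in front of $n/m$. Ours keeps the coefficient $1$, and its time does not depend on $n$.

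\begin{theorem}[Informal version of Theorem~\ref{thm:ks}]\label{thm:ks_informal}
In this setting, for every $n<m$, a deterministic algorithm finds a set $S$ of size $n$ with $\|\sum_{i\in S}v_iv_i^\top\|\le n/m+O(1/\sqrt N)$ in time $\wt O(md^{\omega-1})$.
\end{theorem}

\subsection{Experimental Design}

In the framework of~\cite{azlsw21}, one solves a convex relaxation and then rounds its solution $\pi$ to a set of at most $n$ distinct experiments. As accounted in~\cite{sxz22}, the rounding takes time $\wt O(mnd^2)$ by swapping, and the version with data structures still has a term $\epsilon^{-1}n(d^\omega+(m-n)d^2)$. We speed up this rounding step.

\begin{theorem}[Informal version of Theorem~\ref{thm:design}]\label{thm:design_informal}
Let $v_1,\ldots,v_m\in\R^d$, $\epsilon\in(0,1)$ and $\pi\in[0,1]^m$ with $\|\pi\|_1\le n$. Assume $n\ge Cd/\epsilon^2$ for a large enough absolute constant $C$. A deterministic algorithm finds $S$ with $|S|\le n$ and $\sum_{i\in S}v_iv_i^\top\succeq(1-\epsilon)\sum_i\pi_iv_iv_i^\top$ in time $\wt O(\min\{\nnz(V^2),md^{\omega-1}\}+\epsilon^{-2}d^\omega)$.
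\end{theorem}

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes the model and collects standard facts. Section~\ref{sec:sign} constructs sign lists. Section~\ref{sec:walk} analyzes the walk. Section~\ref{sec:sparsify} builds the partition tree and proves the main theorem. Section~\ref{sec:onesided} treats the two one-sided problems.

\section{Preliminaries}\label{sec:prelim}

\begin{itemize}
\item Section~\ref{sec:notation} fixes notation and the model of computation.
\item Section~\ref{sec:access} describes how the input is accessed.
\item Section~\ref{sec:facts} lists the known results that we use.
\end{itemize}

\subsection{Notations}\label{sec:notation}

We write $\|X\|$ for the operator norm, $\|X\|_p$ for the Schatten $p$-norm of a matrix, and $\langle X,Y\rangle=\tr[X^\top Y]$. The relation $X\approx_\epsilon Y$ means $(1-\epsilon)Y\preceq X\preceq(1+\epsilon)Y$. The entrywise product of vectors is $x\circ y$, and $X\oplus Y$ is a block diagonal matrix. A vector indexed by a subset of $[m]$ is extended by zeros. In running times, every input matrix counts as having at least one nonzero entry.

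The operations $+,-,\times,/,\sqrt{\cdot}$ and comparisons of real numbers have unit cost. Multiplying an $a\times b$ matrix by a $b\times c$ matrix costs $\Tmat(a,b,c)$. As usual, this is symmetric in its arguments up to constants, and $\omega\geq 2$ is such that $\Tmat(d,d,d)=O(d^\omega)$. The notation $\wt O$ hides factors polylogarithmic in $m$, $d$ and the inverse accuracy.

\subsection{Access to the Input}\label{sec:access}

\begin{definition}\label{def:cost}
For $G\subseteq[m]$, $w\in\R^G$ and a symmetric matrix $Q$, define the queries
\begin{align*}
\textsc{Sum}(G,w)=\sum_{i\in G}w_iM_i,\qquad\textsc{InnerProducts}(G,Q)=(\langle Q,M_i\rangle)_{i\in G}.
\end{align*}
Let $\cT(G)\ge|G|$ be a bound on the time of either query that is monotone under inclusion. Set
\begin{align*}
\cC_K:=Kd^\omega+\max_{G_1,\ldots,G_K\text{ disjoint}}\ \sum_{g=1}^K\cT(G_g).
\end{align*}
\end{definition}

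The quantity $\cC_K$ increases with $K$, and $\cC_{aK}\le a\,\cC_K$ for every positive integer $a$. We will pass to subfamilies, multiply the $M_i$ by known nonnegative scalars, and replace $M_i$ by $M_i\oplus1$ or by $Z^\top M_iZ$ for a fixed $Z\in\R^{d\times d}$. Each of these changes adds $O(|G|+d^\omega)$ time to a query, so it increases $\cC_K$ by at most a constant factor. They will be nested only to constant depth.

\begin{lemma}\label{lem:cost}
For each $K$, the queries can be implemented so that the following hold.
\begin{enumerate}
\item If the nonzero entries of the $M_i$ are listed, then $\cC_K=O(\sum_i\nnz(M_i)+Kd^\omega)$.
\item If $M_i=v_iv_i^\top$ for given $v_i$, then $\cC_K=O(K\,\Tmat(d,\lceil m/K\rceil,d)+Kd^\omega)$. This is $O(md^{\omega-1}+Kd^\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1, a scan answers either query in time $O(d^2+\sum_{i\in G}\nnz(M_i))$.

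For Part 2, cut $G$ into blocks of at most $b=\lceil m/K\rceil$ indices. Let $V$ have the vectors of one block as rows. The queries ask for $V^\top\diag(w)V$ and for the diagonal of $(VQ)V^\top$, and both cost $O(\Tmat(d,b,d))$. Any $K$ disjoint sets produce at most $m/b+K\le2K$ blocks. Finally, $\Tmat(d,b,d)=O(\lceil b/d\rceil d^\omega)$.
\end{proof}

\subsection{Useful Facts}\label{sec:facts}

\begin{fact}[Uniform smoothness, \cite{bcl94}]\label{fact:bcl}
For $p\ge2$ and square matrices $X,Y$ of the same size,
\begin{align*}
\Big(\frac{\|X+Y\|_p^p+\|X-Y\|_p^p}{2}\Big)^{2/p}\le\|X\|_p^2+(p-1)\|Y\|_p^2.
\end{align*}
\end{fact}

\begin{fact}[See \cite{bha97}]\label{fact:matrix}
The following hold.
\begin{enumerate}
\item (H\"older.) If $p_j\in[1,\infty]$ and $\sum_j1/p_j=1$, then $|\tr[X_1\cdots X_k]|\le\prod_j\|X_j\|_{p_j}$.
\item (Daleckii--Krein.) Let $Y=\diag(y_1,\ldots,y_d)\succ0$, let $\Delta$ be symmetric and let $\varphi$ be smooth on $(0,\infty)$. Then
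\begin{align*}
\frac{\mathrm d^2}{\mathrm ds^2}\tr[\varphi(Y+s\Delta)]\Big|_{s=0}=\sum_{a,b}\frac{\varphi'(y_a)-\varphi'(y_b)}{y_a-y_b}\Delta_{ab}^2,
\end{align*}
where the quotient is read as $\varphi''(y_a)$ when $y_a=y_b$.
\end{enumerate}
\end{fact}

\begin{fact}[Whitening]\label{fact:whiten}
Given $B=M([m])$ of rank $r$, one can compute $Z\in\R^{d\times d}$ with $Z^\top BZ=I_r\oplus0$ in time $\wt O(d^\omega)$. For any $x\in\R^m$, the bound $\|Z^\top M(x)Z\|\le\delta$ implies $-\delta B\preceq M(x)\preceq\delta B$.
\end{fact}
\begin{proof}
Inverses, triangular factorizations and maximal sets of independent columns can be computed deterministically in time $\wt O(d^\omega)$~\cite{bh74,imh82}. Since $B\succeq0$, its principal submatrix on a maximal set of independent columns is positive definite. Invert its Cholesky factor and pad with zeros to get $Z$. Then $\R^d=\mathrm{im}(Z)\oplus\ker(B)$. The claimed inequalities hold on $\mathrm{im}(Z)$, and every $M_i$ annihilates $\ker(B)$.
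\end{proof}

\begin{fact}[Positive inner product search, \cite{sxz22}]\label{fact:search}
One can store $K$ matrices of dimension $O(d)$, in time $O(Kd^2)$, so that each of the following takes time $O(d^2\log(2K))$.
\begin{enumerate}
\item Replace one stored matrix by zero.
\item Given $Q$ whose inner product with the sum of the stored matrices is positive, return a stored matrix whose inner product with $Q$ is positive.
\end{enumerate}
\end{fact}
The structure is a balanced binary tree of subtree sums. A search always descends to a child with positive inner product.

\section{Sign Lists via Doubling and Halving}\label{sec:sign}

This section solves Task~\ref{task:sign}.
\begin{itemize}
\item Section~\ref{sec:sign_alg} lifts the task to a larger space and states the algorithm there.
\item Section~\ref{sec:sign_proof} proves correctness and shows how to avoid forming the lifted matrices.
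\end{itemize}

\subsection{Algorithm}\label{sec:sign_alg}

Let $U\in\R^{|J|d\times d}$ be obtained by stacking the matrices $M_i^{1/2}$ for $i\in J$. For $\sigma\in\{\pm1\}^J$ define
\begin{align*}
D_\sigma:=\diag(\sigma)\otimes I_d,\qquad P:=UHU^\top,\qquad P_\sigma:=D_\sigma PD_\sigma.
\end{align*}
Then
\begin{align}\label{eq:lift}
U^\top U=A,\qquad U^\top D_\sigma U=M(\sigma),\qquad U^\top P_\sigma U=M(\sigma)HM(\sigma).
\end{align}
Each $P_\sigma$ is PSD, has rank at most $d$, and has norm at most $\nu:=\|H\|\|A\|$. We use the parameters
\begin{align*}
\ell:=\lceil\log_2(2|J|)\rceil,\qquad p:=2\lceil\log_2(2d)\rceil,\qquad T:=\lceil p\ell^2/\gamma^2\rceil.
\end{align*}
Give the indices in $J$ distinct labels in $\{\pm1\}^\ell$. Let $\chi^b\in\{\pm1\}^J$ record the $b$-th symbol of each label.

\begin{algorithm}[!ht]
\caption{Sign list}\label{alg:sign}
\begin{algorithmic}[1]
\Procedure{SignList}{$J,H,\gamma$}\Comment{Theorem~\ref{thm:sign}}
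\State $\sigma^t\gets\mathbf 1$ for all $t\in[T]$
\For{$b=1\to\ell$}
\State $\tau^t\gets\sigma^t\circ\chi^b$ for all $t\in[T]$\Comment{Double the list}
\State Let $X_t$ denote $\frac12(P_{\sigma^t}-P_{\tau^t})$\Comment{Never formed explicitly}
\For{$t=1\to T$}
\State Choose $\xi_t\in\{\pm1\}$ to minimize $\tr[(\xi_1X_1+\cdots+\xi_tX_t)^p]$\label{line:greedy}
\EndFor
\State $\sigma^t\gets\tau^t$ for all $t$ with $\xi_t=-1$\Comment{Halve the list}
\EndFor
\State\Return $\sigma^1,\ldots,\sigma^T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of the Sign List}\label{sec:sign_proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:sign_informal}]\label{thm:sign}
Algorithm~\ref{alg:sign} solves Task~\ref{task:sign} with $T=\lceil p\ell^2/\gamma^2\rceil$. It can be implemented in time $\wt O(T^2\,\cT(J)+T^{\omega+1}d^\omega)$.
\end{theorem}

\begin{proof}
{\bf Doubling.} Define the linear map $\cE_b(X):=\frac12(X+D_{\chi^b}XD_{\chi^b})$. Since $D_{\chi^b}$ is orthogonal, $\|\cE_b(X)\|\le\|X\|$. The map keeps block $(i,j)$ of $X$ when $\chi_i^b=\chi_j^b$, and erases it otherwise. The labels are distinct, so $P^\circ:=\cE_\ell\cdots\cE_1(P)$ is the block diagonal part of $P$. Its $i$-th block is $M_i^{1/2}HM_i^{1/2}$, and hence
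\begin{align}\label{eq:pinch}
U^\top P^\circ U=\sum_{i\in J}M_iHM_i.
\end{align}

{\bf Halving.} Let $\ov P_b:=\frac1T\sum_tP_{\sigma^t}$ for the list after round $b$, so that $\ov P_0=P$. In round $b$, the vector kept in position $t$ contributes
\begin{align*}
\tfrac12(P_{\sigma^t}+P_{\tau^t})+\xi_tX_t=\cE_b(P_{\sigma^t})+\xi_tX_t,
\end{align*}
where $\sigma^t$ is the value at the start of the round. Therefore
\begin{align}\label{eq:round}
\ov P_b=\cE_b(\ov P_{b-1})+\frac1T\sum_{t=1}^T\xi_tX_t.
\end{align}
The matrix $X_t$ has rank at most $2d$ and satisfies $-\frac\nu2I\preceq X_t\preceq\frac\nu2I$. Thus $\|X_t\|_p^2\le(2d)^{2/p}\nu^2/4\le\nu^2$.

Since $p$ is even, Line~\ref{line:greedy} minimizes the Schatten $p$-norm of the partial sum. By Fact~\ref{fact:bcl}, the square of this norm grows by at most $p\nu^2$ for each $t$. So the last term of Eq.~\eqref{eq:round} has operator norm at most $\nu\sqrt{p/T}\le\gamma\nu/\ell$.

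Each $\cE_b$ is a contraction, so induction on $b$ gives $\|\ov P_b-\cE_b\cdots\cE_1(P)\|\le b\gamma\nu/\ell$. In particular $\ov P_\ell\preceq P^\circ+\gamma\nu I$. Multiply by $U^\top$ on the left and by $U$ on the right. By Eqs.~\eqref{eq:lift} and~\eqref{eq:pinch}, the result is the inequality in Task~\ref{task:sign}.

{\bf Running time.} Fix a round. List the vectors $\sigma^t$ and $\tau^t$ as $\zeta^1,\ldots,\zeta^{2T}$, and let $W:=[\,D_{\zeta^1}U\ \cdots\ D_{\zeta^{2T}}U\,]$. Every partial sum in Line~\ref{line:greedy} has the form $\sum_ac_aP_{\zeta^a}=W(\diag(c)\otimes H)W^\top$ for a known $c\in\R^{2T}$. By cyclicity of the trace,
\begin{align*}
\tr\Big[\Big(\sum_ac_aP_{\zeta^a}\Big)^p\Big]=\tr\Big[\big((\diag(c)\otimes H)\,W^\top W\big)^p\Big].
\end{align*}
The matrix $W^\top W$ has dimension $2Td$. By Eq.~\eqref{eq:lift}, its block $(a,a')$ is $M(\zeta^a\circ\zeta^{a'})$. We obtain it with $4T^2$ \textsc{Sum} queries on $J$. Each of the $2T$ traces in the round then takes time $O((Td)^\omega\log p)$ by repeated squaring. There are $\ell$ rounds.
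\end{proof}

\section{Partial Coloring via Sign Lists}\label{sec:walk}

This section turns sign lists into partial colorings.
\begin{itemize}
\item Section~\ref{sec:potential} defines the potential and bounds the effect of one step.
\item Section~\ref{sec:walk_alg} states the walk.
\item Section~\ref{sec:walk_proof} analyzes it.
\end{itemize}

\subsection{The Potential Function}\label{sec:potential}

\begin{definition}
Let $q:=\lceil\log_2(8d)\rceil\ge3$, and let $e_j(r):=\sum_{k=0}^jr^k/k!$. Put $f(r):=r^2e_{q-1}(r)$ and $h(r):=r+r^2$. For a $d\times d$ matrix $Y\succ0$, define $\Phi(Y):=\tr[e_q(Y^{-1})]$.
\end{definition}

\begin{lemma}[One step]\label{lem:step}
Suppose $Y\succ0$ and $\Phi(Y)\le8d$. Let $R=Y^{-1}$.
\begin{enumerate}
\item We have $\|R\|\le2q$, $\|h(R)\|\le5q^2$ and $\tr[h(R)]<2\Phi(Y)$.
\item Let $\Delta$ and $E$ be symmetric with $\|\Delta\|\le\rho$ and $\|E\|\le\rho^2$, where $\theta:=4q^2\rho\le1/4$. Then $Y+E\pm\Delta\succ0$, and
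\begin{align*}
\frac{\Phi(Y+E+\Delta)+\Phi(Y+E-\Delta)}2\le(1+4\theta^4)\,\Phi(Y)+\big\langle f(R),\,2\Delta h(R)\Delta-E\big\rangle.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part 1.} Every eigenvalue $r$ of $R$ satisfies $r^q/q!\le8d\le2^q$, so $r\le2q$. Hence $h(r)\le2q+4q^2\le5q^2$. Also $h(r)<2(1+r+r^2/2)\le2e_q(r)$.

{\bf Part 2.} We have $\|R\|(\|\Delta\|+\|E\|)\le4q\rho<1$. So $Y+E\pm\Delta\succ0$, and
\begin{align*}
(Y+E+\Delta)^{-1}=\sum_{s\ge0}\big(-R(E+\Delta)\big)^sR.
\end{align*}
Substitute this series into $\Phi(Y+E+\Delta)$. Let $\Phi_{ij}$ collect the terms with $i$ factors $\Delta$ and $j$ factors $E$. Then $\Phi_{00}=\Phi(Y)$, and the average in the statement is the sum of $\Phi_{ij}$ over even $i$ and all $j$.

\emph{Higher order terms.} Let $s=i+j$ and $1\le k\le q$. The contribution of $\tr[(Y+E+\Delta)^{-k}]$ to the pair $(i,j)$ consists of $\binom{k+s-1}{s}\binom si\le(2q)^s$ signed traces. Each is the trace of a product of $k+s$ factors $R$, $i$ factors $\Delta$ and $j$ factors $E$. Apply H\"older's inequality with exponent $k+s$ on each $R$ and exponent $\infty$ on the other factors. It bounds the absolute value of each trace by
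\begin{align*}
\rho^{i+2j}\,\tr[R^{k+s}]\le\rho^{i+2j}(2q)^s\,\tr[R^k].
\end{align*}
Summing over $k$ with weights $1/k!$ gives $|\Phi_{ij}|\le(4q^2)^{i+j}\rho^{i+2j}\Phi(Y)\le\theta^{i+2j}\Phi(Y)$. There are $a+1$ pairs $(i,j)$ with $i+2j=2a$. So the terms with $i$ even and $i+2j\ge4$ contribute at most
\begin{align*}
\sum_{a\ge2}(a+1)\theta^{2a}\,\Phi(Y)\le4\theta^4\,\Phi(Y).
\end{align*}

\emph{The term $\Phi_{01}$.} By cyclicity, $\Phi_{01}=-\sum_{k=1}^q\frac{k}{k!}\tr[R^{k+1}E]=-\langle f(R),E\rangle$.

\emph{The term $\Phi_{20}$.} Work in an eigenbasis of $R$, with eigenvalues $r_1,\ldots,r_d$. The function $\varphi(y)=e_q(1/y)$ has $\varphi'(y)=-f(1/y)$. By Fact~\ref{fact:matrix},
\begin{align*}
\Phi_{20}=\frac12\sum_{a,b}\kappa_{ab}\Delta_{ab}^2,\qquad\text{where}\quad\kappa_{ab}:=r_ar_b\,\frac{f(r_a)-f(r_b)}{r_a-r_b}.
\end{align*}
Suppose $r_a\ge r_b$. If $r_b\le r_a/2$, then $\kappa_{ab}\le2r_bf(r_a)\le2h(r_b)f(r_a)$. Otherwise $r_a<2r_b$. The function $f$ is convex on $(0,\infty)$, and $f'(r)=2re_{q-1}(r)+r^2e_{q-2}(r)\le(2/r+1)f(r)$. So in this case too,
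\begin{align*}
\kappa_{ab}\le r_ar_bf'(r_a)\le r_b(2+r_a)f(r_a)\le2h(r_b)f(r_a).
\end{align*}
It follows that $\kappa_{ab}\le2f(r_a)h(r_b)+2f(r_b)h(r_a)$ for all $a,b$. Since $\Delta$ is symmetric,
\begin{align*}
\Phi_{20}\le2\sum_{a,b}f(r_a)h(r_b)\Delta_{ab}^2=2\langle f(R),\Delta h(R)\Delta\rangle.
\end{align*}
Adding these estimates proves Part 2.
\end{proof}

The bound on $\Phi_{20}$ contains no factor $q$. This is why the size of the sparsifier will contain no logarithm.

\subsection{Algorithm}\label{sec:walk_alg}

The walk receives balanced sets $G_1,\ldots,G_K$ and a tolerance $\beta$. Write $n:=\sum_g|G_g|$ and $\alpha:=\min\{1,3/K\}$. Its parameters are
\begin{align*}
\lambda:=\Big\lceil\frac{\alpha}{\beta^2}\Big\rceil,\qquad\eta:=\frac1{2^{11}q^4\lambda},\qquad c_{\max}:=\frac{128}{\eta^2},\qquad\gamma:=\frac1{5120\,q^2\lambda}.
\end{align*}
Both $1/\eta$ and $c_{\max}$ are integers.

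We first replace each $M_i$ by $Z^\top M_iZ$, implicitly, with $Z$ from Fact~\ref{fact:whiten}. The matrices $A_g:=M(G_g)$ then satisfy $\|A_g\|\le\alpha$ and $\sum_gA_g\preceq I$. The state of the walk is a vector $x\in[-1,1]^m$ and a visit counter $c_g$ for each group. It determines
\begin{align*}
Y_\pm:=I+\sum_{g=1}^K\frac{c_g}{c_{\max}}A_g\pm\frac{M(x)}\beta,\qquad\Psi:=\frac{\Phi(Y_+)+\Phi(Y_-)}d.
\end{align*}
An index $i$ is \emph{free} if $|x_i|<1$. A group $g$ is \emph{open} if it is nonempty, $c_g<c_{\max}$, and at least half of its indices are free.

\begin{algorithm}[!ht]
\caption{Partial coloring walk}\label{alg:walk}
\begin{algorithmic}[1]
\Procedure{Walk}{$G_1,\ldots,G_K,\beta$}\Comment{Theorem~\ref{thm:walk}}
\State $x\gets0$, and $c_g\gets0$ for all $g$
\State Store the matrices $A_g\oplus|G_g|$ in the search tree of Fact~\ref{fact:search}
\While{the open groups contain at least $n/2$ indices}
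\State $H\gets h(Y_+^{-1})+h(Y_-^{-1})$
\State Search with $Q=(-H)\oplus(32d/n)$ to get an open group $g$
\State $J\gets\{i\in G_g: i\text{ is free and }\langle H,M_i\rangle\le128d/n\}$
\State $\sigma^1,\ldots,\sigma^T\gets\textsc{SignList}(J,H,\gamma)$
\State $c_g\gets c_g+1$
\State Replace $x$ by the one of the $2T$ vectors $x\pm\eta\sigma^t$ that minimizes $\Psi-\|x\|_2^2/n$
\State If $g$ is no longer open, replace its matrix in the search tree by zero
\EndWhile
\State\Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of the Walk}\label{sec:walk_proof}

\begin{theorem}\label{thm:walk}
Let $B=M([m])$. Let $G_1,\ldots,G_K$ be balanced sets with $K\le m$ and $n\ge1$ indices in total, and let $\beta\ge2^8\sqrt{d/n}$. Algorithm~\ref{alg:walk} returns $x\in[-1,1]^m$ with at least $n/8$ entries in $\{\pm1\}$ and
\begin{align*}
-2\beta B\preceq M(x)\preceq2\beta B.
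\end{align*}
Its running time is $\wt O(\lambda^{O(1)}\cC_K)$.
\end{theorem}

\begin{proof}
The entries of $x$ remain multiples of $\eta$, and only free entries move. So $x$ stays in $[-1,1]^m$. It is supported on the groups, so $\|x\|_2^2\le n$. Only open groups are visited, so $c_g\le c_{\max}$.

We show by induction that $Y_\pm\succ0$ and
\begin{align}\label{eq:invariant}
\Psi-\frac{\|x\|_2^2}n\le6+\frac{\sum_gc_g}{Kc_{\max}}-\frac{\eta^2}{4n}\sum_gc_g|G_g|.
\end{align}
At the start $Y_\pm=I$ and $\Psi=2e_q(1)<6$. Since $\Psi\ge0$, Eq.~\eqref{eq:invariant} implies
\begin{align}\label{eq:consequences}
\Psi\le8\qquad\text{and}\qquad\sum_gc_g|G_g|\le\frac{32n}{\eta^2}=\frac{c_{\max}\,n}4.
\end{align}
Assume that the invariant holds at the start of an iteration. Part 1 of Lemma~\ref{lem:step} gives $\tr[H]<16d$ and $\|H\|\le10q^2$.

{\bf The set $J$ is large.} The inner product of $Q$ with the sum of the stored matrices is
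\begin{align*}
\sum_{g\text{ open}}\Big(\frac{32d}n|G_g|-\langle H,A_g\rangle\Big)\ge16d-\tr[H]>0.
\end{align*}
So the search returns an open group with $\langle H,A_g\rangle<32d|G_g|/n$. The numbers $\langle H,M_i\rangle$ are nonnegative, so at most $|G_g|/4$ indices of $G_g$ have $\langle H,M_i\rangle>128d/n$. At least half of $G_g$ is free. Hence $|J|\ge|G_g|/4>0$.

{\bf The barrier shift pays for the variance.} Put $\Delta_t:=\eta M(\sigma^t)/\beta$ and $E:=A_g/c_{\max}$. For $Y\in\{Y_+,Y_-\}$, the two candidates $x\pm\eta\sigma^t$ change $Y$ to $Y+E+\Delta_t$ and $Y+E-\Delta_t$, in some order.

The PSD matrix $M_i^{1/2}HM_i^{1/2}$ has trace $\langle H,M_i\rangle$, so $M_iHM_i\preceq\langle H,M_i\rangle M_i$. Combine this with Theorem~\ref{thm:sign} and $M(J)\preceq A_g$:
\begin{align*}
\frac1T\sum_tM(\sigma^t)HM(\sigma^t)\preceq\Big(\frac{128d}n+10q^2\gamma\alpha\Big)A_g\preceq\Big(\frac{\beta^2}{512}+\frac{\beta^2}{512}\Big)A_g.
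\end{align*}
The second step uses $d/n\le2^{-16}\beta^2$ and $\alpha/\lambda\le\beta^2$. Since $h(Y^{-1})\preceq H$ for both choices of $Y$, we get
\begin{align}\label{eq:pay}
\frac1T\sum_t2\Delta_t\,h(Y^{-1})\,\Delta_t\preceq\frac{2\eta^2}{\beta^2}\cdot\frac{\beta^2}{256}A_g=E.
\end{align}

{\bf The remainder is small.} Let $\rho:=\eta\sqrt{\alpha\lambda}$. From $-A_g\preceq M(\sigma^t)\preceq A_g$ we get $\|\Delta_t\|\le\eta\alpha/\beta\le\rho$. Also $\|E\|\le\eta^2\alpha/128\le\rho^2$ and $\theta=4q^2\rho\le1/4$. So Part 2 of Lemma~\ref{lem:step} applies, and every candidate keeps $Y_\pm\succ0$.

Average that inequality over $t$, and add the results for $Y_+$ and $Y_-$. By Eq.~\eqref{eq:pay} and $f(Y^{-1})\succeq0$, the inner product terms have nonpositive average. So the average of $\Psi$ over the $2T$ candidates exceeds its old value by at most
\begin{align*}
4\theta^4\cdot8=2^{13}q^8\eta^4\alpha^2\lambda^2=\frac{\eta^2\alpha^2}{512}\le\frac{3\eta^2}{512K}\le\frac1{Kc_{\max}}.
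\end{align*}
The average of $\|x\|_2^2$ over the candidates exceeds its old value by $\eta^2|J|\ge\eta^2|G_g|/4$. The chosen candidate is at least as good as the average, so Eq.~\eqref{eq:invariant} is preserved.

{\bf The output.} The loop stops after at most $Kc_{\max}$ iterations. The open groups then contain fewer than $n/2$ indices. By Eq.~\eqref{eq:consequences}, the groups with $c_g=c_{\max}$ contain at most $n/4$ indices. So at least $n/4$ indices lie in groups in which more than half of the entries are $\pm1$. This gives at least $n/8$ such entries.

From $Y_\pm\succ0$ and $\sum_g(c_g/c_{\max})A_g\preceq I$ we get $\|M(x)\|\le2\beta$ for the whitened matrices. Fact~\ref{fact:whiten} turns this into the stated bound.

{\bf Running time.} Whitening and computing all $A_g$ take time $\wt O(\cC_K)$. We maintain $Y_\pm$, $\|x\|_2^2$ and the numbers of free indices incrementally. A visit to $g$ uses one search, one \textsc{InnerProducts} query on $G_g$, one sign list, $T$ \textsc{Sum} queries on $J$, and $O(Tq)$ products and inversions of $d\times d$ matrices. Since $T=\wt O(\lambda^2)$, the visit takes time $\wt O(\lambda^{O(1)}(\cT(G_g)+d^\omega))$. Each group is visited at most $c_{\max}=\wt O(\lambda^2)$ times. Summing over the groups completes the proof.
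\end{proof}

\section{Linear-Sized Spectral Sparsification via the Partition Tree}\label{sec:sparsify}

\begin{itemize}
\item Section~\ref{sec:setup} defines a rounding task that contains sparsification, and reduces it to partial coloring.
\item Section~\ref{sec:tree} builds the partition tree from low accuracy roundings.
\item Section~\ref{sec:main} proves the main result.
\end{itemize}

\subsection{Problem Setup}\label{sec:setup}

Let $C_0:=2^{36}$. We make no attempt to optimize constants.

\begin{task}[Spectral Rounding]\label{task:round}
We are given a cap $u\in\{1,\infty\}$, a vector $z\in\R^m$ with $0\le z_i\le u$, and $\epsilon\in(0,1)$. Call an entry \emph{fractional} if it lies strictly between $0$ and $u$. Find $z'\in\R^m$ with $0\le z_i'\le u$, $M(z')\approx_\epsilon M(z)$, and at most $C_0d/\epsilon^2$ fractional entries.
\end{task}

Sparsification is the case $u=\infty$ and $z=\mathbf 1$.

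\begin{definition}
Consider a family of $k$ PSD matrices of dimension $d$, with sum $B$. A \emph{$\beta$-coloring} of the family is a vector $x\in[-1,1]^k$ with at least $k/16$ entries in $\{\pm1\}$, whose weighted sum lies between $-2\beta B$ and $2\beta B$. We call $\beta$ \emph{admissible} if $2^9\sqrt{d/k}\le\beta\le1$.
\end{definition}

The next reduction is that of Reis and Rothvoss~\cite{rr20}, with a cap added.

\begin{lemma}\label{lem:reduction}
Let $L:=32\lceil\log_2m\rceil+1$. Task~\ref{task:round} reduces, with $O(mL)$ additional time, to finding at most $L$ colorings of rescaled subfamilies. Each uses an admissible $\beta\ge\epsilon/(8L)$.
\end{lemma}
\begin{proof}
Let $\cF$ be the set of fractional indices of the current $z$, and let $k=|\cF|$. While $k>C_0d/\epsilon^2$, do the following. Set $y_i:=\min\{z_i,u-z_i\}$ for $i\in\cF$, and
\begin{align*}
\beta:=\max\{2^9\sqrt{d/k},\ \epsilon/(8L)\}\le1.
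\end{align*}
Find a $\beta$-coloring $x$ of $(y_iM_i)_{i\in\cF}$.

Both vectors $z\pm x\circ y$ have entries between $0$ and $u$. If $|x_i|=1$, then entry $i$ is not fractional in at least one of them. So one of the two vectors has at most $31k/32$ fractional entries, and we make it the new $z$. Since $M(y)\preceq M(z)$, this step satisfies $M(z_{\mathrm{new}})\approx_{2\beta}M(z)$.

There are at most $L$ rounds. In the last one $\sqrt{d/k}\le\epsilon/\sqrt{C_0}$. Summing backwards from it, the tolerances $\beta_j$ satisfy
\begin{align*}
\sum_j2\beta_j\le\frac{2^{10}\epsilon}{\sqrt{C_0}}\sum_{j\ge0}\Big(\frac{31}{32}\Big)^{j/2}+\frac\epsilon4\le\frac{2^{16}\epsilon}{2^{18}}+\frac\epsilon4=\frac\epsilon2.
\end{align*}
Hence $\prod_j(1-2\beta_j)\ge1-\epsilon$ and $\prod_j(1+2\beta_j)\le e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\begin{corollary}[Low accuracy rounding]\label{cor:slow}
Task~\ref{task:round} can be solved deterministically in time $\wt O(\epsilon^{-O(1)}\cC_1)$.
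\end{corollary}
\begin{proof}
A single group that contains the whole family is balanced. So Theorem~\ref{thm:walk} with $K=1$ finds each coloring in Lemma~\ref{lem:reduction}, with $\lambda=\lceil\beta^{-2}\rceil=\wt O(\epsilon^{-2})$.
\end{proof}

\subsection{The Partition Tree}\label{sec:tree}

\begin{theorem}[Formal version of Theorem~\ref{thm:tree_informal}]\label{thm:tree}
Let $K\le m$ be a power of two, and let $\ell:=\lceil\log_2m\rceil+2$. A deterministic algorithm finds balanced sets $G_1,\ldots,G_K$ that omit at most $(K-1)C_0\ell^2d$ indices, in time $\wt O(\cC_K)$.
\end{theorem}
\begin{proof}
We build a complete binary tree with $K$ leaves, whose root holds $[m]$. At an internal node holding $G$, apply Corollary~\ref{cor:slow} to $(M_i)_{i\in G}$ with $u=1$, $z=\frac12\mathbf 1$ and accuracy $1/\ell$. Give the sets $\{i\in G:z_i'=1\}$ and $\{i\in G:z_i'=0\}$ to the two children. This omits at most $C_0\ell^2d$ indices at each of the $K-1$ internal nodes.

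The sums at the two children are at most $M(z')$ and $M(G)-M(z')$ respectively. Both of these are at most $\frac12(1+1/\ell)M(G)$. The depth is $\log_2K\le\ell$, so every leaf satisfies $M(G_g)\preceq(e/K)M([m])$. Also $M(G_g)\preceq M([m])$ trivially. So the leaves are balanced.

A node costs $\wt O(\cT(G)+d^\omega)$. Each level consists of at most $K$ disjoint sets, so it costs $\wt O(\cC_K)$.
\end{proof}

\subsection{Main Result}\label{sec:main}

We first obtain a fast deterministic form of the partial coloring theorem of~\cite{rr20} for PSD matrices.

\begin{theorem}\label{thm:coloring}
For PSD matrices $M_1,\ldots,M_m$ and any admissible $\beta$, a deterministic algorithm finds a $\beta$-coloring in time $\wt O(\cC_{\lceil\beta^{-2}\rceil})$.
\end{theorem}
\begin{proof}
Take $\ell$ as in Theorem~\ref{thm:tree}. Let $K$ be the largest power of two that is at most $\max\{1,1/(C_0\ell^2\beta^2)\}$. Then $K\le\beta^{-2}\le m$. Theorem~\ref{thm:tree} gives balanced sets that omit at most $d/\beta^2\le m/2$ indices. They contain $n\ge m/2$ indices, so $\beta\ge2^9\sqrt{d/m}\ge2^8\sqrt{d/n}$.

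Now apply Theorem~\ref{thm:walk}. It gives at least $n/8\ge m/16$ entries in $\{\pm1\}$, with the required error. By maximality, $K>1/(2C_0\ell^2\beta^2)$. Hence $\lambda\le\lceil3/(K\beta^2)\rceil=O(\ell^2)$, and both stages take time $\wt O(\cC_K)$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
For any PSD matrices $M_1,\ldots,M_m\in\R^{d\times d}$, Task~\ref{task:round} can be solved deterministically in time $\wt O(\cC_{\lceil\epsilon^{-2}\rceil})$. In particular, in this time one finds $w\ge0$ with at most $C_0d/\epsilon^2$ nonzero entries and $M(w)\approx_\epsilon M([m])$.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:coloring} in Lemma~\ref{lem:reduction}. Each of the at most $L$ calls has $\lceil\beta^{-2}\rceil\le64L^2\lceil\epsilon^{-2}\rceil$, and $\cC_{aK}\le a\,\cC_K$.
\end{proof}

Lemma~\ref{lem:cost} now gives explicit running times.

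\begin{corollary}\label{cor:main}
The time in Theorem~\ref{thm:main} is $\wt O(\sum_i\nnz(M_i)+\epsilon^{-2}d^\omega)$ when the nonzero entries are listed. When $M_i=v_iv_i^\top$ for given vectors, it is
\begin{align*}
\wt O\Big(\min\big\{\nnz(V^2),\ md^{\omega-1},\ \epsilon^{-2}\,\Tmat(d,\lceil\epsilon^2m\rceil,d)\big\}+\epsilon^{-2}d^\omega\Big).
\end{align*}
\end{corollary}

The input may also be implicit, as in the following example.

\begin{corollary}\label{cor:fourier}
Let $\Lambda\subseteq\mathbb Z_m$ have $d$ elements, let $\epsilon\in(0,1)$, and suppose the $m$-th roots of unity are given. In time $\wt O(\epsilon^{-2}(m+d^\omega))$, a deterministic algorithm finds $w\ge0$ with $O(d/\epsilon^2)$ nonzero entries such that
\begin{align*}
\sum_{j\in\mathbb Z_m}w_j|s(j)|^2\approx_\epsilon\sum_{j\in\mathbb Z_m}|s(j)|^2
\end{align*}
for every $s:\mathbb Z_m\to\mathbb C$ whose Fourier transform is supported on $\Lambda$.
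\end{corollary}
\begin{proof}
Let $v_j\in\R^{2d}$ list $\cos(2\pi jk/m)$ and $\sin(2\pi jk/m)$ for $k\in\Lambda$. The real and imaginary parts of $s(j)$ are linear functions of $v_j$, so it suffices to sparsify $M_j=v_jv_j^\top$.

By the product-to-sum formulas, each entry of $M(w)$ is read off from two Fourier coefficients of $w$. By the same formulas, $j\mapsto v_j^\top Qv_j$ is a trigonometric polynomial whose coefficients are assembled in time $O(m+d^2)$. So one fast Fourier transform answers either query, and $\cT(G)=O(m\log m+d^2)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Kadison--Singer and Experimental Design via One-Sided Rounding}\label{sec:onesided}

\begin{itemize}
\item Section~\ref{sec:cover} rounds all entries to $\{0,1\}$ while preserving a spectral lower bound.
\item Section~\ref{sec:apps} derives the two applications.
\end{itemize}
All algorithms in this section take time $\wt O(\cC_{\lceil\epsilon^{-2}\rceil})$, so the explicit bounds of Corollary~\ref{cor:main} apply to them. Let $C_1:=768\,C_0$.

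\subsection{One-Sided Rounding Lemma}\label{sec:cover}

Rounding up the fractional entries left by Theorem~\ref{thm:main} would add $O(d/\epsilon^2)$ elements. We reduce this to $O(d/\epsilon)$ by continuing at coarser and coarser accuracies.

\begin{lemma}\label{lem:cover}
Given $\pi\in[0,1]^m$ and $\epsilon\in(0,1)$, a deterministic algorithm finds $S\subseteq[m]$ with
\begin{align*}
M(S)\succeq M(\pi)\qquad\text{and}\qquad|S|\le\Big(1+\frac\epsilon2\Big)\|\pi\|_1+\frac{C_1d}{2\epsilon},
\end{align*}
in time $\wt O(\cC_{\lceil\epsilon^{-2}\rceil})$.
\end{lemma}
\begin{proof}
Let $\delta_j:=2^j\epsilon/8$, and start from $z=\pi$. For $j=0,1,\ldots$, as long as $\delta_j\le1/2$, perform two steps.
\begin{enumerate}
\item Replace each fractional $z_i$ by $\min\{1,z_i/(1-\delta_j)\}$.
\item On the indices that are still fractional, apply Theorem~\ref{thm:main} to the matrices $M_i\oplus1$, with cap $1$ and accuracy $\delta_j$.
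\end{enumerate}
Return the support $S$ of the final $z$. There are $O(\log(2/\epsilon))$ rounds, which gives the running time.

{\bf Spectral bound.} The entries that Step 1 raises to $1$ only increase. The contribution of the other fractional entries to $M(z)$ is multiplied by $1/(1-\delta_j)$ in Step 1, and at least a $1-\delta_j$ multiple of it survives Step 2. So $M(z)$ never decreases, and $M(S)\succeq M(z)\succeq M(\pi)$.

{\bf Size.} Let $\mu_j$ be the sum of the fractional entries at the start of round $j$. The extra coordinate in $M_i\oplus1$ ensures that Step 2 increases the sum of the entries it acts on by a factor at most $1+\delta_j$. So round $j$ increases $\|z\|_1$ by at most
\begin{align*}
\Big(\frac{1+\delta_j}{1-\delta_j}-1\Big)\mu_j\le4\delta_j\mu_j.
\end{align*}
We have $\mu_0\le\|\pi\|_1$. Round $j$ leaves at most $C_0(d+1)/\delta_j^2\le2C_0d/\delta_j^2$ fractional entries, so $4\delta_{j+1}\mu_{j+1}\le16C_0d/\delta_j$. The last round has $\delta_j>1/4$, so at most $32C_0d\le16C_0d/\delta_0$ fractional entries remain at the end. Altogether,
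\begin{align*}
|S|\le(1+4\delta_0)\|\pi\|_1+\frac{32C_0d}{\delta_0}+\frac{16C_0d}{\delta_0}=\Big(1+\frac\epsilon2\Big)\|\pi\|_1+\frac{384\,C_0d}\epsilon.
\end{align*}
This is the stated bound.
\end{proof}

\subsection{Main Results}\label{sec:apps}

\begin{theorem}[Formal version of Theorem~\ref{thm:ks_informal}]\label{thm:ks}
Let $M_1,\ldots,M_m\succeq0$ satisfy $\sum_iM_i=I_d$. Let $\epsilon\in(0,1)$ with $m\ge C_1d/\epsilon^2$, and let $n<m$ be a positive integer. A deterministic algorithm finds $S$ with $|S|=n$ and $\|M(S)\|\le n/m+\epsilon$ in time $\wt O(\cC_{\lceil\epsilon^{-2}\rceil})$.
\end{theorem}
\begin{proof}
Let $a:=1-n/m-\epsilon$. If $a\le0$, every set of size $n$ works. Otherwise apply Lemma~\ref{lem:cover} to $\pi=a\mathbf 1$. It returns $S'$ with $M(S')\succeq aI$ and
\begin{align*}
|S'|\le am+\frac{\epsilon m}2+\frac{\epsilon m}2=m-n.
\end{align*}
Let $S$ consist of any $n$ indices outside $S'$. Then $0\preceq M(S)\preceq I-M(S')\preceq(n/m+\epsilon)I$.
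\end{proof}

In Weaver's setting $m=Nd$. If $N\le C_1$, every set of size $n$ meets the bound $n/m+\sqrt{C_1/N}$. Otherwise take $\epsilon=\sqrt{C_1/N}$. Then $\epsilon^{-2}d^\omega\le md^{\omega-1}$, and Theorem~\ref{thm:ks_informal} follows.

\begin{theorem}[Formal version of Theorem~\ref{thm:design_informal}]\label{thm:design}
Let $M_1,\ldots,M_m\succeq0$, $\epsilon\in(0,1)$ and $\pi\in[0,1]^m$. Suppose $\|\pi\|_1\le n$ and $n\ge C_1d/\epsilon^2$. A deterministic algorithm finds $S$ with $|S|\le n$ and $M(S)\succeq(1-\epsilon)M(\pi)$ in time $\wt O(\cC_{\lceil\epsilon^{-2}\rceil})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cover} to $(1-\epsilon)\pi$. This gives the spectral bound, and
\begin{align*}
|S|\le\Big(1+\frac\epsilon2\Big)(1-\epsilon)n+\frac{C_1d}{2\epsilon}\le\Big(1-\frac\epsilon2\Big)n+\frac{\epsilon n}2=n,
\end{align*}
as required.
\end{proof}

\appendix
\section{Antecedents of the Sign List}

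Two ingredients of Algorithm~\ref{alg:sign} have earlier forms. Alternately enlarging a sample and halving it by a discrepancy argument is the merge-and-reduce scheme for deterministic $\epsilon$-approximations (Chazelle and Matou\v{s}ek, \emph{Journal of Algorithms} 21, 1996). The greedy choice in Line~\ref{line:greedy} is a Schatten norm variant of the derandomized matrix Chernoff bounds of Wigderson and Xiao (\emph{Theory of Computing} 4, 2008) and Zouzias~\cite{z12}. Those algorithms make one decision for each sampled or signed input matrix. Here the balancing is applied to the conjugates $P_\sigma$ of a single implicit low rank matrix, so polylogarithmically many decisions determine the signs of all the inputs.

\end{document}
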